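# SHORT PROOFS FOR THE OPTIMAL CONTROL OF SEMILINEAR PARABOLIC EQUATIONS BY BV-FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casas, Kruse, and Kunisch studied a tracking problem for a heat equation with a monotone $C^2$ nonlinearity in dimension $n\le 3$, in which finitely many time dependent controls are penalized by their total variation. Their main results are given simpler proofs. These results are existence, first order conditions with sparsity of the derivatives, and second order necessary and sufficient conditions. For convex domains, bounded $H_0^1$ initial data, and quasi-uniform meshes, they also include convergence of a finite element scheme, with rate $\sqrt\tau+h$ for the states under the sufficient condition. The proofs test the equation with the state minus a bounded function, and with the adjoint state. They require neither a growth condition on the nonlinearity nor a penalty on the mean of the controls.

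**AMS subject classifications.** 35K58, 49J20, 49K20, 49M25

**Key words.** Total variation, optimal control, monotonicity, optimality conditions, finite elements

## 1. Introduction.

We consider the problem

$$\text{(P)}\qquad \min_{u\in BV(0,T)^m} J(u)=\frac12\|y_u-y_d\|^2_{L^2(Q)}+\sum_{j=1}^m\Big(\alpha_j\|u_j'\|_{\mathcal M}+\frac{\beta_j}{2}\Big(\int_0^Tu_j\,dt\Big)^2\Big),$$

in which $\alpha_j>0$, $\beta_j\ge0$, $\|\cdot\|_{\mathcal M}$ is the total variation norm of a measure on $(0,T)$, and $y_u$ solves

$$\begin{cases}\partial_ty-\Delta y+f(x,t,y)=Bu:=\sum_{j=1}^m u_j(t)g_j(x)&\text{in }Q=\Omega\times(0,T),\\ y=0&\text{on }\Gamma\times(0,T),\\ y(0)=y_0&\text{in }\Omega.\end{cases}\tag{1.1}$$

This problem was analyzed by Casas, Kruse, and Kunisch [5], whose preprint numbering we use. Their main result has three parts: existence (Theorem 3.1), optimality conditions and sparsity (Theorems 3.3, 3.7, 3.8 and Corollaries 3.4, 3.9), and convergence of the discretization (Theorems 5.1, 5.3, 5.4). We prove all of these statements under the same or weaker hypotheses, and use no result of [5]. The discrete optimality system and the numerical method of that paper are not discussed.

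For existence, the difficulty is to bound the means of the controls. In [5] it is assumed that all $\beta_j>0$ or that $\partial_yf\le C(1+|y|^q)$ with $q<2$. The second case is treated by contradiction, using auxiliary states, a rescaled linearized equation, an $L^\infty$ bound, and interpolation. Two more contradiction arguments handle the discrete problems. The same growth condition appears in the elliptic case [6]. Here one energy inequality, (3.1), replaces the three arguments and makes both assumptions unnecessary. For example, $f=y^3$ and $f=e^y$ are allowed with $\beta=0$. The inequality comes from comparing the solution with arbitrary fixed functions, a classical device for monotone operators [15, 18].

All optimality conditions are read off from one expansion of the cost, Lemma 2.1. For sufficiency, [5] refers to [8]. The proofs in [7, 8] evaluate the second derivative at an intermediate control, and so need a lemma on its continuity with respect to the state. We expand with the adjoint of the reference control only, which avoids that lemma and the implicit function theorem. Expansions of this kind are classical, and were used for strong minima in [2]. The comparison (2.9) and the two cases in Theorem 3.5 come from [7, 8]. Our first order argument is that of [11, Theorem 2.3] with the subdifferential calculus removed; see [21] for another approach. The idea of approximating critical directions in Theorem 3.4 is from [5], but we need neither Lebesgue decompositions nor a formula for the directional derivative of the seminorm.

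The convergence proofs in [5] import $L^2$ error estimates from [13, 16], and for this reason require that $f$ be affine or $n<3$. Further estimates for the state equation were obtained in [14] through discrete maximal parabolic regularity. We estimate the error in the cost directly, for all $n\le3$ and with no uniform bound on the discrete states. The tools are a monotonicity argument in the energy norm (compare [22] for elliptic equations) and the usual adjoint representation of the error [3].

Section 2 lists the assumptions and proves the expansion. Section 3 treats (P). The discrete problems are studied in Section 4 and their convergence in Section 5.

## 2. Assumptions and an Expansion of the Cost.

Let $\Omega\subset\mathbb R^n$, $1\le n\le3$, be a bounded domain with Lipschitz boundary $\Gamma$, and let $0<T<\infty$. Let $y_0\in L^\infty(\Omega)$ and $y_d\in L^{\hat p}(Q)$, where $\hat p\ge2$ and $\hat p>1+n/2$. The functions $g_j\in L^\infty(\Omega)$ are assumed linearly independent. This holds in [5], where they are nonzero and have disjoint supports.

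The Borel function $f$ is of class $C^2$ in $y$. Omitting the arguments $(x,t)$, we assume

$$f(0)\in L^{\hat p}(Q),\qquad f_y\ge0,\tag{2.1}$$

and, for each $M>0$ and uniformly for almost all $(x,t)$,

$$f_y,\ f_{yy}\text{ are bounded and }f_{yy}\text{ is uniformly continuous on }[-M,M].\tag{2.2}$$

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(Q)$, and add a subscript $\Omega$ for those of $L^2(\Omega)$. We abbreviate $BV=BV(0,T)^m$.

We use the following standard facts on bounded variation [1, Chapter 3]. The elements of $BV(0,T)$ are the functions $v(t)=c+\mu((0,t])$, where $\mu=v'$ is a finite signed measure. Consequently,

$$\|v\|_\infty\le\frac1T\Big|\int_0^Tv\,dt\Big|+\|v'\|_{\mathcal M},\qquad \int_0^T\Phi'v\,dt=-\int_0^T\Phi\,dv'\tag{2.3}$$

for all $\Phi\in C^1[0,T]$ vanishing at $0$ and $T$. A bounded sequence in $BV(0,T)$ has a weakly* convergent subsequence. This subsequence converges in $L^p(0,T)$ for all $p<\infty$, and the seminorm is lower semicontinuous along it.

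We also use standard parabolic theory; see [4], [7, Theorem 2.1], and [12, Chapter III]. For bounded $u$, (1.1) has a unique solution in
$$L^\infty(Q)\cap L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))\subset C([0,T];L^2(\Omega)).$$
If $0\le c\in L^\infty(Q)$ and $\partial_tz-\Delta z+cz=d$ with zero initial and boundary values, then

$$\|z\|\le C\|d\|,\qquad\|z\|_\infty\le C\|d\|_{L^{\hat p}(Q)},\qquad\|z\|_\infty\le\int_0^T\|d(t)\|_{L^\infty(\Omega)}\,dt,\tag{2.4}$$

with $C$ independent of $c$. The last inequality is the maximum principle. Applied to the difference of two states, it gives

$$\|y_u-y_v\|_\infty\le C\|u-v\|_{L^1(0,T)^m}.\tag{2.5}$$

Write $J=F+G$ with $G(u)=\sum_j\alpha_j\|u_j'\|_{\mathcal M}$. By (2.5), $F$ is continuous and $J$ is lower semicontinuous along weakly* convergent sequences.

Fix $\bar u\in BV$ with state $\bar y$. Its adjoint state $\bar\varphi$ and the linearized state $z_v$ have zero boundary values and solve

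$$\begin{aligned}-\partial_t\bar\varphi-\Delta\bar\varphi+f_y(\bar y)\bar\varphi&=\bar y-y_d,&\bar\varphi(T)&=0,\\ \partial_tz_v-\Delta z_v+f_y(\bar y)z_v&=Bv,&z_v(0)&=0.\end{aligned}\tag{2.6}$$

By (2.4), $\bar\varphi$ and $b:=1-\bar\varphi f_{yy}(\bar y)$ are bounded. As in [5], we set

$$\bar\Phi_j(t)=\int_0^t(\bar\varphi(s),g_j)_\Omega\,ds+\beta_jt\int_0^T\bar u_j\,ds,\tag{2.7}$$

$$F'(\bar u)v=\sum_{j=1}^m\int_0^T\bar\Phi_j'v_j\,dt,\qquad F''(\bar u)v^2=(bz_v,z_v)+\sum_{j=1}^m\beta_j\Big(\int_0^Tv_j\,dt\Big)^2.\tag{2.8}$$

Note that $\bar\Phi_j\in C^1[0,T]$ and $\bar\Phi_j(0)=0$. The next lemma justifies the notation (2.8).

**Lemma 2.1.** *For every $\eta>0$ there is $\varepsilon>0$ such that, if $u=\bar u+v\in BV$ and $\|y_u-\bar y\|_\infty\le\varepsilon$, then*

$$\tfrac12\|y_u-\bar y\|\le\|z_v\|\le2\|y_u-\bar y\|,\tag{2.9}$$

$$\big|F(u)-F(\bar u)-F'(\bar u)v-\tfrac12F''(\bar u)v^2\big|\le\eta\|z_v\|^2.\tag{2.10}$$

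*Proof.* Put $w=y_u-\bar y$ and $r=f(y_u)-f(\bar y)-f_y(\bar y)w$. Then $w$ solves the equation of $z_v$ with right hand side $Bv-r$. Testing with $\bar\varphi$ gives $(\bar y-y_d,w)=(Bv-r,\bar\varphi)$. Hence

$$F(u)-F(\bar u)-F'(\bar u)v-\tfrac12F''(\bar u)v^2=\tfrac12\big(b(w-z_v),w+z_v\big)-\big(r-\tfrac12f_{yy}(\bar y)w^2,\bar\varphi\big).$$

For $\varepsilon\le1$ we have $|r|\le C\varepsilon|w|$, so (2.4) yields $\|w-z_v\|\le C\varepsilon\|w\|$. This proves (2.9) for small $\varepsilon$, and bounds the first term on the right by $C\varepsilon\|w\|^2$. By (2.2), the second term is $o(1)\|w\|^2$ as $\varepsilon\to0$, uniformly in $u$. Together with (2.9) this gives (2.10). □

## 3. Analysis of Problem (P).

Only the assumptions of Section 2 are in force. We begin with existence.

**Theorem 3.1.** *The sublevel sets of $J$ are bounded in $BV$, and* (P) *has a solution. The solution is unique if $f$ is affine in $y$.*

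*Proof.* Let $y=y_u$, and let $\psi\in H_0^1(\Omega)\cap L^\infty(\Omega)$ be regarded as constant in time. Test (1.1) with $y-\psi$. Since $\nabla y\cdot\nabla(y-\psi)\ge-\frac14|\nabla\psi|^2$ and $f$ is nondecreasing,

$$(Bu,y-\psi)\ge-\tfrac12\|y_0-\psi\|_\Omega^2-\tfrac14\|\nabla\psi\|^2+(f(\psi),y-\psi).$$

Therefore

$$(Bu,\psi)\le\|Bu\|\,\|y\|+C_\psi(1+\|y\|),\tag{3.1}$$

where $C_\psi$ is independent of $u$ and is bounded for $\psi$ in bounded subsets of $H_0^1(\Omega)\cap L^\infty(\Omega)$.

No nontrivial combination of the $g_i$ annihilates $C_c^\infty(\Omega)$. So there are $\psi_j\in C_c^\infty(\Omega)$ with $(g_i,\psi_j)_\Omega=\delta_{ij}$. Let $J(u)\le R$ and $N=\max_j\|u_j\|_\infty$. Then $\|y\|$ and $\|u_j'\|_{\mathcal M}$ are bounded in terms of $R$. Taking $\psi=\pm\lambda\psi_j$ in (3.1), with $\lambda>0$, we find

$$\lambda\Big|\int_0^Tu_j\,dt\Big|\le C_RN+C_{R,\lambda},$$

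where $C_R>0$ does not depend on $\lambda$. For $\lambda=2C_R/T$, (2.3) gives $N\le N/2+C_R'$. Thus the sublevel sets are bounded, and any weak* limit point of a minimizing sequence solves (P).

The state determines $Bu$, so $u\mapsto y_u$ is injective. If $f$ is affine, this map is also affine and $J$ is strictly convex. □

**Definition 3.2.** A control $\bar u$ is a *local solution* if it minimizes $J$ on a $BV$-ball around $\bar u$. It is an *$L^p$-local solution* if it does so on $\{u\in BV:\|u-\bar u\|_{L^p(0,T)^m}\le\varepsilon\}$, and a *strong local solution* if it does so on $\{u\in BV:\|y_u-\bar y\|_\infty\le\varepsilon\}$, for some $\varepsilon>0$. It is *strict* if it is the only minimizer in such a set.

By (2.5) and (2.3), strong local solutions are $L^p$-local for all $1\le p\le\infty$, and $L^p$-local solutions are local. All optimality conditions will be expressed through the sublinear functional

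$$D(v)=F'(\bar u)v+G(v).$$

**Theorem 3.3.** *Let $\bar u$ be a local solution. Then, for $1\le j\le m$,*

$$\bar\Phi_j(T)=0,\qquad\|\bar\Phi_j\|_\infty\le\alpha_j,\qquad\int_0^T\bar\Phi_j\,d\bar u_j'=\alpha_j\|\bar u_j'\|_{\mathcal M}.\tag{3.2}$$

*These conditions imply that $\|\bar\Phi_j\|_\infty=\alpha_j$ if $\bar u_j'\neq0$, and that the Jordan decomposition of $\bar u_j'$ satisfies*

$$\operatorname{supp}(\bar u_j')^\pm\subset\{t:\bar\Phi_j(t)=\pm\alpha_j\}.\tag{3.3}$$

*Proof.* Divide $J(\bar u+\rho v)-J(\bar u)\ge0$ by $\rho$ and let $\rho\searrow0$, using (2.5) and Lemma 2.1. From $G(\bar u+\rho v)\le G(\bar u)+\rho G(v)$ we get $D(v)\ge0$ for every $v$. For $v=-\bar u$, the identity $G(\bar u-\rho\bar u)=(1-\rho)G(\bar u)$ gives $D(\bar u)\le0$. So $D(\bar u)=0$.

Now take $v_j=\pm\chi_{(0,t)}$ and all other components zero. Then $D(v)\ge0$ says that $|\bar\Phi_j(t)|\le\alpha_j$ if $t<T$, and that $\bar\Phi_j(T)=0$ if $t=T$. By (2.3),

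$$D(v)=\sum_{j=1}^m\Big(\int_0^T(\alpha_j-\bar\Phi_j)\,d(v_j')^++\int_0^T(\alpha_j+\bar\Phi_j)\,d(v_j')^-\Big).\tag{3.4}$$

The integrands are continuous and nonnegative. Hence $D(\bar u)=0$ is equivalent to the last identities in (3.2), and also to (3.3). Finally, (3.3) gives $\|\bar\Phi_j\|_\infty=\alpha_j$ when $\bar u_j'\ne0$. □

For the rest of this section, let $\bar u$ satisfy (3.2). Then (3.3) and (3.4) hold, $D\ge0$, and $D(\bar u)=0$. In the setting of Lemma 2.1 we therefore have

$$\big|J(u)-J(\bar u)-D(u)-\tfrac12F''(\bar u)v^2\big|\le\eta\|z_v\|^2.\tag{3.5}$$

By sublinearity, $s\mapsto D(v+s\bar u)$ is nonincreasing. Thus the directional derivative $J'(\bar u;v)=F'(\bar u)v+G'(\bar u;v)$ satisfies

$$0\le J'(\bar u;v)=\lim_{\rho\searrow0}\frac{D(\bar u+\rho v)}{\rho}=\lim_{s\to\infty}D(v+s\bar u)\le D(\bar u+v).\tag{3.6}$$

For $\theta\ge0$ define

$$C^\theta_{\bar u}=\{v\in BV:J'(\bar u;v)\le\theta\|z_v\|\}.$$

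The set $C^0_{\bar u}$ is the critical cone of [5].

**Theorem 3.4.** *If $\bar u$ is a local solution, then $F''(\bar u)v^2\ge0$ for every $v\in C^0_{\bar u}$.*

*Proof.* For $k\in\mathbb N$ let $\mu_{kj}=v_j'+k\bar u_j'$. Define $d_k\in BV$ by $d_k(0+)=0$ and

$$d_{kj}'=\mu_{kj}^+\big|_{\{\bar\Phi_j<\alpha_j\}}-\mu_{kj}^-\big|_{\{\bar\Phi_j>-\alpha_j\}}.$$

This is the part of $\mu_{kj}$ that contributes to (3.4). Consequently $D(v-d_k+k\bar u)=0$, and $D(d_k)=D(v+k\bar u)\to0$ by (3.6).

On $\{|\bar\Phi_j|<\alpha_j\}$ we have $d_{kj}'=v_j'$ by (3.3). The contribution of this set to $D(d_k)$ is thus independent of $k$, hence zero. The weights in (3.4) are positive there, so $d_{kj}'$ vanishes on this set. The remaining part of $d_{kj}'$ carries the weight $2\alpha_j$. Therefore $2G(d_k)=D(d_k)\to0$, and $v_k:=v-d_k\to v$ uniformly.

For $0<\rho\le1/k$ we have $0\le D(\bar u+\rho v_k)\le\rho D(v_k+k\bar u)=0$. Local optimality and (3.5) give

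$$0\le J(\bar u+\rho v_k)-J(\bar u)=\tfrac12\rho^2F''(\bar u)v_k^2+o(\rho^2)\qquad(\rho\searrow0).$$

So $F''(\bar u)v_k^2\ge0$, and it remains to let $k\to\infty$. □

The sufficient condition is the following.

**(SSOC)** There are $\kappa,\theta>0$ such that $F''(\bar u)v^2\ge\kappa\|z_v\|^2$ for all $v\in C_{\bar u}^\theta$.

In [5] the term $\sum_j\beta_j|\int_0^Tv_j\,dt|$ is added to $\|z_v\|$ in the definition of the cone. This enlarges the cone, so the condition imposed there implies (SSOC).

**Theorem 3.5.** *Let $\bar u$ satisfy* (3.2) *and* (SSOC). *Then there is $\varepsilon>0$ such that*

$$J(u)-J(\bar u)\ge\frac\kappa4\|z_{u-\bar u}\|^2\ge\frac\kappa{16}\|y_u-\bar y\|^2\tag{3.7}$$

*for all $u\in BV$ with $\|y_u-\bar y\|_\infty\le\varepsilon$. In particular, $\bar u$ is a strict strong local solution.*

*Proof.* Let $v=u-\bar u$, and take $\varepsilon$ from Lemma 2.1 with $\eta=\kappa/4$. By (2.9) we can decrease $\varepsilon$ so that $(\kappa+\|b\|_\infty)\|z_v\|\le2\theta$. We claim that

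$$D(u)+\tfrac12F''(\bar u)v^2\ge\tfrac\kappa2\|z_v\|^2.$$

If $v\in C^\theta_{\bar u}$, this follows from $D\ge0$ and (SSOC). Otherwise (3.6) gives $D(u)\ge\theta\|z_v\|\ge\frac12(\kappa+\|b\|_\infty)\|z_v\|^2$, while $F''(\bar u)v^2\ge-\|b\|_\infty\|z_v\|^2$. This proves the claim. Now (3.5) and (2.9) yield (3.7), and strictness follows from the injectivity of $u\mapsto y_u$. □

## 4. Discretization of the Control Problem.

From now on, as in [5], $\Omega$ is convex and $y_0\in H_0^1(\Omega)\cap L^\infty(\Omega)$. We take shape regular, quasi-uniform triangulations of size $h$ of domains $\Omega_h\subset\Omega$. Their boundary vertices lie on $\Gamma$, and $\Omega\setminus\Omega_h$ lies in a boundary strip of width $Ch^2$. Let $Y_h$ be the space of continuous piecewise linear functions vanishing outside $\Omega_h$.

The time grid $0=t_0<\dots<t_K=T$ is arbitrary. Its intervals $I_k=(t_{k-1},t_k)$ have lengths $\tau_k$, with maximum $\tau$. We put

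$$\sigma=(h,\tau),\qquad\delta=\sqrt\tau+h,\qquad Q_h=\Omega_h\times(0,T).$$

Constants are independent of $\sigma$, and $\delta$ is bounded above.

### 4.1. Projections.

The $L^2(\Omega)$-projection $P_h$ onto $Y_h$ has the following standard properties; see [9] for the first and [17, 20] for the others:

$$\begin{aligned}\|P_hv\|_\infty&\le C\|v\|_\infty,&&v\in L^\infty(\Omega),\\ \|v-P_hv\|_\Omega+h\|\nabla(v-P_hv)\|_\Omega&\le Ch^s\|v\|_{H^s(\Omega)},&&v\in H^s(\Omega)\cap H_0^1(\Omega),\ s=1,2.\end{aligned}\tag{4.1}$$

Let $X=H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)\cap H_0^1(\Omega))$. This space embeds in $C([0,T];H_0^1(\Omega))$, and $\frac d{dt}\|\nabla v\|_\Omega^2=-2(\Delta v,\partial_tv)_\Omega$ for $v\in X$. Since $\Omega$ is convex, the solution operator of the heat equation is bounded from $L^2(Q)\times H_0^1(\Omega)$ to $X$; see [10, 19]. With (2.4) and (2.5), it follows that states and adjoint states stay bounded in $X\cap L^\infty(Q)$ when the controls stay bounded in $L^\infty(0,T)^m$.

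For $v\in X$ define $\Pi^+v=P_hv(t_k)$ and $\Pi^-v=P_hv(t_{k-1})$ on $I_k$.

**Lemma 4.1.** *For $v\in X\cap L^\infty(Q)$,*

$$\|\Pi^\pm v\|_\infty\le C\|v\|_\infty,\qquad\|v-\Pi^\pm v\|+\delta\|\nabla(v-\Pi^\pm v)\|\le C\delta^2\|v\|_X.$$

*Proof.* The first bound follows from (4.1). On $I_k$ write $v-\Pi^\pm v=(v-P_hv)+P_h(v-v(s))$, where $s$ is an endpoint of $I_k$. By (4.1) it suffices to estimate $v-v(s)$. Let $\|\cdot\|_k$ denote the norm of $L^2(\Omega\times I_k)$. Then $\|v-v(s)\|_k\le\tau\|\partial_tv\|_k$.

Let $q$ be $v$ minus its time average over $I_k$, and let $a_k=\|\Delta v\|_k\|\partial_tv\|_k$. We have $\|\nabla q\|_k^2\le\|\Delta q\|_k\|q\|_k\le\tau_ka_k$. So $t\mapsto\|\nabla q(t)\|_\Omega^2$ has mean at most $a_k$, and its variation is at most $2a_k$. It is therefore bounded by $3a_k$. Since $v-v(s)=q-q(s)$, we get $\|\nabla(v-v(s))\|_k^2\le12\tau a_k$. Summing over $k$ completes the proof. □

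### 4.2. The discrete state.

Let $\mathcal Y_\sigma$ consist of the functions $z$ that equal some $z^k\in Y_h$ on each $I_k$. Given also an initial value $z^0\in Y_h$, put $\partial_\tau z=(z^k-z^{k-1})/\tau_k$ on $I_k$. Then

$$(\partial_\tau z,z)=\sum_k(z^k-z^{k-1},z^k)_\Omega\ge-\tfrac12\|z^0\|_\Omega^2.\tag{4.2}$$

The dG(0)cG(1) state $y_\sigma=y_\sigma(u)\in\mathcal Y_\sigma$ is defined by $y_\sigma^0=P_hy_0$ and

$$(\partial_\tau y_\sigma,z)+(\nabla y_\sigma,\nabla z)+(f(y_\sigma),z)=(Bu,z)\qquad\forall z\in\mathcal Y_\sigma.\tag{4.3}$$

It exists and is unique, because each time step minimizes a strictly convex coercive function on $Y_h$. Subtracting two such equations and testing with the difference of the states gives $\|y_\sigma(u)-y_\sigma(v)\|\le C\|B(u-v)\|$.

The discrete cost $J_\sigma$ is obtained from $J$ by replacing the tracking term with $\frac12\|y_\sigma(u)-y_d\|_{L^2(Q_h)}^2$. We set $c_h=\frac12\|y_d\|^2_{L^2(Q\setminus Q_h)}$, which is independent of $u$ and tends to zero with $h$. The next proposition takes the place of the estimates that [5] imports from [13, 16].

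**Proposition 4.2.** *For every $R>0$ there is $C$ such that, for all $\sigma$ and all $u\in BV$ with $\|u\|_\infty\le R$,*

$$\|y_\sigma(u)-y_u\|\le C\delta,\qquad|J_\sigma(u)+c_h-J(u)|\le C\delta^2.\tag{4.4}$$

*Proof.* Let $y$ and $\varphi$ be the state and adjoint state of $u$. Put

$$\xi=\Pi^+y,\quad\xi^0=P_hy_0,\qquad\zeta=\Pi^-\varphi,\qquad e=y_\sigma-\xi,\qquad w=y_\sigma-y.$$

The functions $y$, $\xi$, $\zeta$ are bounded by a constant $M=M(R)$. From (1.1) and (4.3),

$$(\partial_\tau y_\sigma-\partial_ty,z)+(\nabla w,\nabla z)+(f(y_\sigma)-f(y),z)=0\qquad\forall z\in\mathcal Y_\sigma.\tag{4.5}$$

*Step 1. Testing with $e$.* We have $(\partial_ty,e)=(\partial_\tau\xi,e)$ and $e^0=0$. So (4.5), (4.2), Lemma 4.1, and Poincaré's inequality give

$$\|\nabla e\|^2+(f(y_\sigma)-f(\xi),e)\le(\nabla(y-\xi),\nabla e)+(f(y)-f(\xi),e)\le C\delta\|\nabla e\|.$$

Both terms on the left are nonnegative. Hence

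$$\|e\|+\|w\|+\|\nabla w\|\le C\delta,\qquad(f(y_\sigma)-f(\xi),e)\le C\delta^2,\tag{4.6}$$

which contains the first claim.

Let $r=f(y_\sigma)-f(y)-f_y(y)w$. Where $|e|\le1$, we have $|y_\sigma|\le M+1$, and so $|r|\le Cw^2$. Where $|e|>1$, the bounds $|\xi-y|\le2M$ and $|w|\le|e|+2M$ yield

$$|r|\le|f(y_\sigma)-f(\xi)|+C|\xi-y|+C|w|\le(f(y_\sigma)-f(\xi))\,e+Ce^2.$$

Since $(f(y_\sigma)-f(\xi))e\ge0$ throughout $Q$, (4.6) implies $\|r\|_{L^1(Q)}\le C\delta^2$.

*Step 2. Testing with $\zeta$.* As $\varphi(T)=0$, summation and integration by parts give

$$-(\partial_t\varphi,y_\sigma)=(P_hy_0,\varphi(0))_\Omega+(\partial_\tau y_\sigma,\zeta),\qquad-(\partial_t\varphi,y)=(y_0,\varphi(0))_\Omega+(\partial_ty,\varphi).$$

Multiply the adjoint equation by $w$, insert these identities, and use (4.5) with $z=\zeta$. The result is

$$\begin{aligned}(y-y_d,w)={}&\big(P_hy_0-y_0,\ \varphi(0)-P_h\varphi(0)\big)_\Omega+\big(f_y(y)w-\partial_ty,\ \varphi-\zeta\big)\\&+(\nabla w,\nabla(\varphi-\zeta))-(r,\zeta).\end{aligned}$$

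The first term is $O(h^2)$ by (4.1). The other three are $O(\delta^2)$ by Lemma 4.1 and Step 1. Finally, $J_\sigma(u)+c_h-J(u)=(y-y_d,w)+\frac12\|w\|^2$. □

### 4.3. The discrete control problem.

We now turn to

$$(\mathrm P_\sigma)\qquad\min_{u\in BV}J_\sigma(u).$$

**Theorem 4.3.** *There is $h_0>0$ such that $(\mathrm P_\sigma)$ has a solution whenever $h\le h_0$, and all these solutions lie in one bounded subset of $BV$. If every $\beta_j>0$, no restriction on $h$ is needed.*

*Proof.* By (4.4) there is $R$ with $J_\sigma(0)\le R$ for all $\sigma$. By the direct method, it suffices to bound the sets $\{J_\sigma\le R\}$ uniformly. If all $\beta_j>0$, this follows from (2.3).

In general, test (4.3) with $y_\sigma-\psi$, where $\psi\in Y_h$. By (4.2) and $\|P_hy_0-\psi\|_\Omega\le\|y_0-\psi\|_\Omega$, inequality (3.1) holds for $y_\sigma$ with the same $C_\psi$. The matrix $\big((g_i,P_h\psi_j)_\Omega\big)_{i,j}$ tends to the identity as $h\to0$. For $h\le h_0$ we can thus form combinations $\psi_{j,h}$ of the $P_h\psi_i$, with bounded coefficients, such that $(g_i,\psi_{j,h})_\Omega=\delta_{ij}$. They are bounded in $H_0^1(\Omega)\cap L^\infty(\Omega)$ by (4.1). The estimate in the proof of Theorem 3.1 now applies with $\psi_{j,h}$ in place of $\psi_j$. □

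For $\beta=0$ the restriction to small $h$ cannot be dropped, even if $f=0$. On a coarse mesh some $g_j$ may be orthogonal to $Y_h$, and then adding a constant to $u_j$ leaves $J_\sigma$ unchanged.

## 5. Convergence of the Discrete Solutions.

We keep the assumptions of Sections 2 and 4. Suppose that $\{\bar u_\sigma\}$ is bounded in $BV$ and that $\bar u_\sigma$ minimizes $J_\sigma$ on a fixed set $U\subset BV$. Write $\bar y_\sigma=y_\sigma(\bar u_\sigma)$. Applying (4.4) to both sides of $J_\sigma(\bar u_\sigma)\le J_\sigma(u)$ gives

$$J(\bar u_\sigma)\le J(u)+C_u\delta^2\qquad\forall u\in U.\tag{5.1}$$

All three theorems of this section follow from this inequality.

**Theorem 5.1.** *Let $\bar u_\sigma$ be global solutions of $(\mathrm P_\sigma)$ with $h\le h_0$. This family is bounded in $BV$. If $\bar u_\sigma\overset{*}{\rightharpoonup}\bar u$ along a sequence $\sigma\to0$, then $\bar u$ solves* (P). *Along this sequence, for all $j$ and all $p\in[1,\infty)$,*

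$$\begin{gathered}\|\bar u_{\sigma,j}'\|_{\mathcal M}\to\|\bar u_j'\|_{\mathcal M},\qquad\|\bar u_\sigma-\bar u\|_{L^p(0,T)^m}\to0,\\ \|\bar y_\sigma-\bar y\|\to0,\qquad J_\sigma(\bar u_\sigma)\to J(\bar u).\end{gathered}\tag{5.2}$$

*Proof.* Boundedness was shown in Theorem 4.3. With $U=BV$, lower semicontinuity and (5.1) give

$$J(\bar u)\le\liminf J(\bar u_\sigma)\le\limsup J(\bar u_\sigma)\le\inf_UJ.$$

So $\bar u$ is a minimizer and $J(\bar u_\sigma)\to J(\bar u)$. Since $F(\bar u_\sigma)\to F(\bar u)$, also $G(\bar u_\sigma)\to G(\bar u)$. Each summand of $G$ is lower semicontinuous, so each converges. The convergence in $L^p$ follows from weak* convergence, and the last two limits follow from (2.5) and (4.4). □

**Theorem 5.2.** *Let $\bar u$ be a strict $L^p$-local solution of* (P), *with $1\le p<\infty$. There is $\rho>0$ such that every $J_\sigma$ has a minimizer $\bar u_\sigma$ on*
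$$U_\rho=\{u\in BV:\|u-\bar u\|_{L^p(0,T)^m}\le\rho\}.$$
*Any such family satisfies* (5.2) *as $\sigma\to0$, and $\bar u_\sigma$ is an $L^p$-local solution of $(\mathrm P_\sigma)$ for small $\sigma$.*

*Proof.* Choose $\rho$ so that $\bar u$ is the only minimizer of $J$ on $U_\rho$. The sets $\{u\in U_\rho:J_\sigma(u)\le J_\sigma(\bar u)\}$ are uniformly bounded in $BV$, because $U_\rho$ is bounded in $L^1$ and $G(u)\le J_\sigma(\bar u)\le C$. As $U_\rho$ is sequentially weakly* closed, the minimizers exist. The preceding proof with $U=U_\rho$ shows that every weak* limit point equals $\bar u$. Hence (5.2) holds for the whole family. In particular, $\|\bar u_\sigma-\bar u\|_{L^p(0,T)^m}<\rho$ for small $\sigma$. □

By Theorem 3.5 and (2.5), Theorem 5.2 applies to every $\bar u$ that satisfies (3.2) and (SSOC). In this case we obtain a rate.

**Theorem 5.3.** *Let $\bar u$ satisfy* (3.2) *and* (SSOC). *For some $\rho>0$ and $1\le p<\infty$, let $\bar u_\sigma$ minimize $J_\sigma$ on $U_\rho$ and converge to $\bar u$ in $L^p(0,T)^m$ as $\sigma\to0$. Then, with $C$ independent of $\sigma$,*

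$$\|\bar y-\bar y_\sigma\|_{L^2(Q)}\le C(\sqrt\tau+h).$$

*Proof.* The family is bounded in $BV$, as in the preceding proof. By (2.5), $\|y_{\bar u_\sigma}-\bar y\|_\infty\to0$. So there is $\delta_0>0$ such that, for $\delta\le\delta_0$, (3.7) and (5.1) give

$$\frac\kappa{16}\|y_{\bar u_\sigma}-\bar y\|^2\le J(\bar u_\sigma)-J(\bar u)\le C\delta^2.$$

For $\delta>\delta_0$ the left hand side is bounded, so it is at most $C\delta^2$ after enlarging $C$. Combining this with $\|\bar y_\sigma-y_{\bar u_\sigma}\|\le C\delta$ from (4.4) proves the theorem. □
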